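# Very small p-values of residual permutation tests: a sharp approximation and its consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Hemerik, Thoresen and Finos introduced permutation tests based on ridge residuals, and noticed that one of them loses much of its power at small significance levels. We ask what such *p*-values equal far in the tail, and how small they can become. For jointly normal data, we prove that the *p*-value $p$ of any rotation-invariant residual permutation test equals the *p*-value $p^\circ$ obtained by rotating the residuals, up to a relative error of order $\{\log(e/p^\circ)/n\}^{3/2}$. The constant does not depend on the statistic, the number of nuisance variables, the covariance matrix or the effect size. The rate is sharp. Thus $p/p^\circ\to1$ whenever $p^\circ=e^{-o(n)}$, and this range cannot be extended in general. A second comparison covers still smaller *p*-values. We deduce that the classical Freedman-Lane test has the Bahadur slope of the *t*-test even with proportionally many nuisance variables, whereas the ridge-based tests have *p*-value floors far above $1/n!$.

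*keywords:* Permutation test; Rotation test; High-dimensional inference; Bahadur slope; Spherical harmonics

## 1 Introduction

We study the extreme tail of permutation *p*-values in linear models with many nuisance variables. This tail decides the outcome of an analysis as soon as a multiple testing correction is applied. It is also the part of the permutation distribution that random permutations explore least well.

The standard test with nuisance variables is that of Freedman and Lane (1983), and a simpler relative is due to Kennedy (1995). Hemerik, Thoresen and Finos (2021), henceforth HTF, replace least squares by ridge regression. They obtain two tests for high-dimensional nuisance, Freedman-Lane HD and Double Residualization. They prove that in fixed dimension the latter is locally equivalent to the classical tests. Yet in their simulations its power can collapse at small cut-offs, for example from 0.96 at $\alpha=0.05$ to 0.33 at $\alpha=0.001$. This raises a question that local asymptotics cannot answer. What do these *p*-values equal when they are very small, and can a strong enough effect make them as small as $1/n!$?

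Existing approximations are of two kinds. For residual permutation tests, the absolute error of the normal-theory approximation is known to vanish in fixed dimension (Freedman and Lane, 1983; Anderson and Robinson, 2001). Finer results mainly concern statistics that are linear in the permuted vector. These include moment comparisons (Pitman, 1937), expansions (Bickel and van Zwet, 1978) and saddlepoint approximations (Robinson, 1982). They also include normal approximations with small relative error when $\log(1/p)=o(n^{1/3})$ (Chen, Fang and Shao, 2013). For Bahadur slopes of permutation tests without nuisance variables, see Bahadur and Raghavachari (1972) and Ramdas (2026). In practice, tails are often extrapolated from a fitted model (Peschel et al., 2026).

Closest to our work is He et al. (2019), who approximate the *p*-value of a linear two-sample statistic by the volume of a spherical cap and study the mean squared error. Ridge-based statistics are not linear. Moreover, their tail regions depend on the very vector that is permuted.

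We prove a sharp relative error bound that holds for an arbitrary tail region, in any dimension, down to exponentially small *p*-values. To our knowledge it is new even for the classical Freedman-Lane test with one nuisance variable. We then use it, with a companion result, to find exact Bahadur slopes and *p*-value floors.

Section 2 compares permutation with rotation in general. Sections 3 and 4 treat low- and high-dimensional nuisance, and Section 5 evaluates some of the formulas. Formal statements and proofs are in the Supplementary Material.

## 2 Permutation and rotation

### 2.1 Notation and basic ideas

The model is $Y=X\beta+Z\gamma+\epsilon$, with $n$ observations and $q$ nuisance variables. The dimension $d$ of $\beta$ is 1 unless we say otherwise. The rows of $(X,Y,Z)$ are i.i.d. multivariate normal, with any covariance matrix. We do not assume that $\beta=0$.

All columns are centered, which amounts to fitting an unpenalized intercept. They then lie in $V=\{v\in\mathbb R^n:\sum_i v_i=0\}$, which has dimension $m=n-1$. We regard all $n\times n$ matrices as operators on $V$. Let $S$ be the unit sphere of $V$ and $\mu$ the uniform distribution on $S$. The law of the centered data is unchanged by orthogonal maps of $V$.

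Let $F$ be the fitted values from regressing $Y$ on $Z$, and write
$$Y=F+\ell u,\qquad \ell>0,\quad u\in S .$$
A residual permutation test computes a statistic $T(v)$ from the pseudo-outcome $F+\ell v$. The observed statistic is $T_1=T(u)$.

Table 1 lists the four tests. There $R$ is the least squares residual forming matrix, $R_\lambda=\lambda(ZZ'+\lambda I)^{-1}$ is its ridge counterpart, and cor is the sample correlation. The first two tests use $F=Y-RY$ and the last two use $F=Y-R_\lambda Y$.

**Table 1.** The statistic as a function of the residual direction $v$.

| Method | $T(v)$ |
|---|---|
| Freedman-Lane | $\mathrm{cor}(Rv,\,RX)$ |
| Kennedy | $\mathrm{cor}(v,\,RX)$ |
| Freedman-Lane HD | $\mathrm{cor}(R_\lambda(F+\ell v),\,x)$, with $x=X$ or $x=R_{\lambda_X}X$ |
| Double Residualization | $\mathrm{cor}(F+\ell v,\,x)$, with $x=R_{\lambda_X}X$ |

Let $A=\{v\in S:T(v)\ge T_1\}$, and let $P$ be a uniformly random permutation matrix. The permutation and rotation *p*-values are
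$$p=\mathbb P_P(Pu\in A),\qquad p^\circ=\mu(A).$$
For rotation tests, see Langsrud (2005). Lower tails are obtained by replacing $T$ with $-T$. The usual Monte Carlo *p*-value is an estimate of $p$.

We call a test *invariant* if applying an orthogonal map $O$ of $V$ to the data and to $v$ turns $F$ into $OF$ and leaves $T(v)$ unchanged. All tests in Table 1 are invariant when the penalties are fixed or chosen by generalized cross-validation.

### 2.2 Accuracy in the tail

Put $L=1+\log(1/p^\circ)$. Our main result is that there are absolute constants $c,C>0$ such that, for every invariant test,
$$\mathbb E\Big[\,\Big|\frac{p}{p^\circ}-1\Big|\ \Big|\ p^\circ\Big]\le C\Big(\frac Ln\Big)^{3/2}\qquad\text{on the event }p^\circ\ge e^{-cn}. \tag{1}$$
This is Proposition 1. The statistic need not be continuous.

For ordinary *p*-values the error is of order $n^{-3/2}$, and the relative error vanishes whenever $L=o(n)$. Proposition 2 shows that the right-hand side of (1) is attained already for the correlation test without nuisance variables. In particular, $p/p^\circ$ need not tend to 1 when $L$ is a small multiple of $n$.

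Averaging over permutations removes all spherical harmonics except the symmetric ones. This is the principle behind invariant cubature formulas (Sobolev, 1962). There are no symmetric harmonics of degree 1 or 2, and few of each higher degree. The leading error therefore has degree 3. For the correlation test it is the product of skewnesses that appears in Pitman (1937). Counts of integer partitions enter in a related way in Elimelech and Huleihel (2024). The main difficulty is to control very high degrees when $A$ depends on $u$.

For *p*-values below $e^{-cn}$ we use a coarser comparison. Let $A_\delta$ be the open $\delta$-neighborhood of $A$ in $S$, and let $A_{-\delta}$ be the complement of $(S\setminus A)_\delta$. For each fixed $\delta>0$, with probability tending to 1,
$$\tfrac12\,\mu(A_{-\delta})\le p\le 2\,\mu(A_\delta). \tag{2}$$
This is Proposition 3. It has no restriction on the size of $A$.

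HTF select the penalty by 10-fold cross-validation, which is not invariant. Suppose that the selection is from a fixed grid of $g$ values. A union bound then shows that
$$\mathbb P\big(|p/p^\circ-1|>z(L/n)^{3/2},\ p^\circ\ge e^{-cn}\big)\le Cg/z,$$
whatever the selection rule. Likewise (2) continues to hold.

## 3 Low-dimensional nuisance

Let the covariance matrix be nonsingular and $q+d\le n-2$. For the Freedman-Lane test, $T(v)$ depends only on the direction of $Rv$, which is uniform in the residual space under $\mu$. Hence $p^\circ$ is exactly the *p*-value of the *t*-test. For $d>1$ and the *F*-statistic, it is that of the *F*-test. So (1) gives a relative error version of the approximation of Freedman and Lane, uniformly in $q$.

Under the null hypothesis $p^\circ$ is uniform. By (1), $\mathbb E[\,|p-p^\circ|\mid p^\circ]\le C'n^{-3/2}$ when $p^\circ\ge e^{-cn}$. By Markov's inequality, the two tests reach different decisions at level $\alpha$ with probability at most
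$$e^{-cn}+\int_0^1\min\Big(1,\frac{C'n^{-3/2}}{|t-\alpha|}\Big)dt=O(n^{-3/2}\log n).$$
The size of the Freedman-Lane test is therefore $\alpha+O(n^{-3/2}\log n)$, uniformly in $\alpha$, $d$ and $q$.

We call the limit in probability of $-n^{-1}\log p$ the *slope*. It is half the exact Bahadur slope. Write
$$I(t)=-\tfrac12\log(1-t^2).$$
Suppose that $q/n\to\xi<1$ and that the partial correlation of $X$ and $Y$ given $Z$ is $\rho\in(0,1)$. By Proposition 4, the Freedman-Lane test has slope $(1-\xi)I(\rho)$, the same as the *t*-test. The Kennedy test has slope $I(\rho)$. On the logarithmic scale it overstates the evidence by the factor $1/(1-\xi)$.

## 4 High-dimensional nuisance

### 4.1 Freedman-Lane HD

Write $T_1=\cos\theta$, with $0<\theta<\pi$. Let $b$ be the unit vector along the component of $x$ orthogonal to $u$. For a vector $a$, let
$$p_a=\mathbb P_P(a'Pu\ge a'u)$$
be the *p*-value of the ordinary correlation test of $a$ against the residuals. Proposition 5 shows that for every dataset, normal or not, $p$ lies between
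$$p_{R_\lambda b}\qquad\text{and}\qquad p_{R_\lambda b+\|R_\lambda\|^2\cot\theta\,u}. \tag{3}$$

The vector $b$ is orthogonal to $u$, and a well-conditioned $R_\lambda$ cannot turn it far. This creates a floor. Let $\kappa$ be the condition number of $R_\lambda$, and put
$$\tau=\frac{\kappa-1}{2\sqrt\kappa}+\kappa\,\|R_\lambda\|\,|\cot\theta| .$$
Let $t_{n-2}$ denote a Student variable. For normal data, both one-sided *p*-values satisfy
$$
\begin{aligned}
p&\ge(1+\tau^2)^{-n/2}e^{-o_{\mathbb P}(n)} &&\text{if }\tau=O_{\mathbb P}(1),\\
p&\ge(1-o_{\mathbb P}(1))\,\mathbb P\big(t_{n-2}\ge\tau\sqrt{n-2}\,\big) &&\text{if }\tau=o_{\mathbb P}(1).
\end{aligned} \tag{4}
$$
The effect size enters only through $T_1$. For the version with $x=X$, even the noiseless outcome $Y=X$ gives $T_1=\mathrm{cor}(R_\lambda X,X)$, which is typically bounded away from 1.

When $ZZ'$ is invertible on $V$ and the penalty is small enough, the second term of $\tau$ is negligible. The floor then depends on $Z$ alone.

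Suppose for instance that $Z$ has i.i.d. standard normal entries before centering. Its extreme singular values on $V$ are $\sqrt q\pm\sqrt m+O_{\mathbb P}(1)$ at the outermost (Davidson and Szarek, 2001), so that asymptotically $\tau\le2\sqrt{qm}/(q-m)$. If $q/n\to\xi>1$, then whatever the effect size,
$$p\ge\Big(\frac{\xi-1}{\xi+1}\Big)^{n}e^{-o_{\mathbb P}(n)}. \tag{5}$$
If $q/n^2\to\infty$, the two-sided *p*-value tends to 1 under every alternative.

### 4.2 Double Residualization

Scale the data so that $\|Y\|=\|x\|=1$. Write $F=f_1x+f_2\tilde x$, where $\tilde x$ is a unit vector orthogonal to $x$ and $f_2\ge0$. With $y=(x'v,\tilde x'v)$, we have $T(v)\ge T_1$ exactly when
$$G(y):=\ell y_1+f_1-T_1\sqrt{\ell^2+f_1^2+f_2^2+2\ell(f_1y_1+f_2y_2)}\ \ge0 .$$
Under $\mu$, the density of $y$ on the unit disc is $\frac{n-3}{2\pi}(1-\|y\|^2)^{(n-5)/2}$. Thus $p^\circ$ is a two-dimensional integral for every $q$. By (1), this integral approximates $p$ without drawing any permutations.

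By Proposition 4, the slope is $I(\rho_*)$, where $\rho_*$ is the limiting distance from the origin to $\{G\ge0\}$. If $\lambda_X=\lambda$, the slope is finite even for $Y=X$, provided $F$ is not asymptotically parallel to the residuals. The reason is that a permutation can cancel part of $F$, and so produce a larger correlation than the observed one.

This loss is already present in fixed dimension. Let $q$ be fixed and let both penalties be $o(n)$. Let $\eta\in(0,1)$ be the fraction of the variance of $Y$ explained by $Z$ alone. The slope is then
$$-\tfrac12\log\big\{1-\rho^2+\rho^4\eta(1-\eta)\big\}. \tag{6}$$
This is strictly below the slope $I(\rho)$ of the Freedman-Lane and Kennedy tests. So the local equivalence proved by HTF does not extend to fixed alternatives. If $X$ is correlated with $Z$, then (6) stays bounded as $\beta\to\infty$, and the Bahadur efficiency relative to Freedman-Lane tends to 0.

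### 4.3 Multi-dimensional parameters and other penalties

For $d>1$, HTF combine the $d$ correlations through a function $\Psi$. The resulting test is invariant for every $\Psi$. The same holds when ridge regression is replaced by the Lasso or the elastic net, refitted after each permutation with a fixed penalty. Both (1) and (2) apply to these tests with the same constants.

## 5 Numerical illustration

The numbers in this section are evaluations of asymptotic formulas, not simulations.

For $\eta=1/2$, the ratio of (6) to $I(\rho)$ is 0.93 at $\rho=0.5$, 0.63 at $\rho=0.9$ and 0.34 at $\rho=0.99$.

For Freedman-Lane HD with independent nuisance variables and a negligible penalty, insert $\tau=2\sqrt{qm}/(q-m)$ in the second line of (4). The resulting floor for the two-sided *p*-value is about 0.07 when $n=30$ and $q=1000$. It is about 0.03 when $n=71$ and $q=4087$. These are the dimensions of simulations and of the data analysis in HTF. Their covariates are correlated and their penalties cross-validated, so the numbers show only that floors can matter at such dimensions.

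## 6 Discussion

For normal data, permuting and rotating residuals give almost the same *p*-value, far into the tail and for any invariant statistic. Questions about the $n!$ permutations thereby become questions about integrals over a sphere. The classical Freedman-Lane test loses nothing against the *t*-test on the exponential scale. The ridge-based tests have floors that additional permutations cannot lower.

Our results have limits. They compare $p$ with $p^\circ$, and do not say that either is valid for a ridge-based test. We have not optimized the constants in (1). For Freedman-Lane HD we obtain the two-sided bounds (3), which merge as $\lambda\downarrow0$ when $ZZ'$ is invertible on $V$, but no closed-form slope for general $\lambda$. Non-normal errors, sign-flipping and the joint permutation of several outcomes remain open.

## Supplementary material

Let $O$ be a Haar distributed orthogonal map of $V$, independent of everything else. For fixed $u\in S$ and a fixed Borel set $A\subset S$, define
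$$p_O=\mathbb P_P(O'POu\in A).$$
Rotating the data by $O$ does not change their law. For an invariant test, it leaves $p^\circ$ unchanged and turns $p$ into $p_O$. Hence (1) and (2) follow from Propositions 1 and 3 by conditioning on the unrotated data. For the facts on spherical harmonics used below, see Dai and Xu (2013, Chapters 1 and 2).

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $u\in S$ and $\mu(A)\ge e^{-cn}$, and put $L=1+\log(1/\mu(A))$. Then*
$$\mathbb E|p_O-\mu(A)|\le C\mu(A)(L/n)^{3/2}.$$

*Proof.* By enlarging $C$, we may assume that $n$ is large. Unnumbered constants are absolute and may change from line to line. For a bounded function $\varphi$ on $S$, write $\bar\varphi=\mathbb E_P\,\varphi(O'POu)$. Norms of functions refer to $L^2(\mu)$ unless indicated.

*Step 1: a single degree.* Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. Its dimension satisfies $D_k\ge\binom{k+n-3}{k}$, so
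$$D_k\ge\Big(1+\frac{n-3}{k}\Big)^{k}\qquad\text{and}\qquad D_k\ge\Big(\frac kn\Big)^{n-3}. \tag{7}$$

Let $N_k$ be the dimension of the permutation-invariant subspace of $\mathcal H_k$. The symmetric polynomials on $V$ are freely generated by the power sums of degrees $2,\dots,n$. Every polynomial is uniquely a sum of harmonics multiplied by powers of $\|v\|^2$. Therefore
$$\sum_kN_kz^k=\prod_{j=3}^n(1-z^j)^{-1}.$$
So $N_1=N_2=0$ and $N_3=1$. Also $N_k$ is at most the number of partitions of $k$, which is at most $\min(2^k,e^{3\sqrt k})$.

Let $h_1,\dots,h_{N_k}$ be an orthonormal basis of the invariant subspace. Averaging over $P$ is the orthogonal projection onto this subspace. Hence, for $\varphi\in\mathcal H_k$,
$$\bar\varphi=\sum_i\langle\varphi\circ O',h_i\rangle\,h_i(Ou). \tag{8}$$
By Schur orthogonality, $\mathbb E\langle\varphi\circ O',h_i\rangle^2=\|\varphi\|^2/D_k$. Further, $\mathbb Eh_i(Ou)^2=1$. The two factors are dependent, but the Cauchy-Schwarz inequality gives
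$$\mathbb E|\bar\varphi|\le N_k\|\varphi\|/\sqrt{D_k}. \tag{9}$$

*Step 2: low degrees.* We argue as for the level-$k$ inequalities (O'Donnell, 2014, Chapter 9). Let $g$ be standard normal in $V$ and let $h\in\mathcal H_k$, extended homogeneously. Since $h$ is a polynomial of degree $k$, Gaussian hypercontractivity gives $\|h(g)\|_r\le(r-1)^{k/2}\|h(g)\|_2$ for $r\ge2$ (Janson, 1997, Theorem 5.10).

Now $h(g)=\|g\|^kh(g/\|g\|)$, with independent factors. The $L^r$ norm of the first factor is at least its $L^2$ norm. So $\|h\|_r\le(r-1)^{k/2}\|h\|$ on $S$ as well.

Let $a_k$ be the projection of $1_A$ onto $\mathcal H_k$. Hölder's inequality with $r=2+L/k$ yields
$$\|a_k\|\le\mu(A)^{1-1/r}(r-1)^{k/2}\le\mu(A)\,e^k(1+L/k)^{k/2}.$$
With (7), for $k\ge3$,
$$N_k\|a_k\|/\sqrt{D_k}\le\mu(A)\{36(k+L)/n\}^{k/2}.$$
We may assume that $L\le n/300$. For $k\le n/300$, the quantity in braces is then below $1/4$. Using $k+L\le(k+1)L$, we obtain for $j=3,4$
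$$\sum_{j\le k\le n/300}N_k\|a_k\|/\sqrt{D_k}\le C\mu(A)(L/n)^{j/2}. \tag{10}$$

*Step 3: two permuted copies.* Let $P$ and $Q$ be independent uniform permutation matrices. Put $v=O'POu$ and $\tilde v=O'QOu$. We claim that there are absolute constants $c_1,C_1>0$ and a function $\Phi$ on $S\times S$ such that:

- $\Phi(v,\tilde v)$ is a polynomial of degree at most $C_1n$ in $v$, and $|\Phi|\le e^{C_1n}$;
- the law of $(v,\tilde v)$ is within $e^{-c_1n}$ of $\Phi\,d\mu\,d\mu$ in total variation norm.

The law of $(v,\tilde v)$ is invariant under orthogonal maps that fix $u$. It is thus determined by the law of $s=(u'v,\,u'\tilde v,\,v'\tilde v)$. Under $\mu\otimes\mu$, the vector $s$ has the density of a $3\times3$ sample correlation matrix,
$$\omega_0(s)=\omega_0(0)\,(1-\|s\|^2+2s_1s_2s_3)^{(m-4)/2}.$$
Here $\omega_0(0)\ge1/8$, because this is the maximum of a density supported in $[-1,1]^3$.

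Put $B_0=I$, $B_1=P$, $B_2=Q$ and $B_3=P'Q$. Then $s_j=z'B_jz$, where $z=Ou$ is uniform on $S$. For $i<j$, both $B_iB_j$ and $B_iB_j'$ are uniform permutation matrices. Call $(P,Q)$ *good* if each of these twelve permutations has at most $n/100$ fixed points. A uniform permutation has $k$ or more fixed points with probability at most $1/k!$. So the pair is good except with probability at most $e^{-n}$.

For $\vartheta\in\mathbb R^4$, let $M_\vartheta=\sum_j\vartheta_j(B_j+B_j')/2$. The trace of a permutation on $V$ is its number of fixed points minus 1. For good pairs it follows that
$$\operatorname{tr}M_\vartheta^2\ge\Big(\frac{n-2}2-\frac{3n}{100}\Big)\|\vartheta\|^2\ge\frac n3\|\vartheta\|^2,\qquad\|M_\vartheta\|\le2\|\vartheta\|.$$
Hence at least $n/24$ eigenvalues of $M_\vartheta$ have square at least $\|\vartheta\|^2/6$. Consequently
$$|\mathbb E_g\exp(ig'M_\vartheta g)|=\det(I+4M_\vartheta^2)^{-1/4}\le(1+2\|\vartheta\|^2/3)^{-n/96}. \tag{11}$$

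By Fourier inversion, the law of $(g'B_jg)_{j=0}^3$, restricted to good pairs, has a continuous density $f$. Taking $z=g/\|g\|$, this vector equals $\|g\|^2(1,s)$, and $\|g\|^2$ is independent of $(s,P,Q)$. So the law of $s$, restricted to good pairs, has density
$$\omega(s)=m^3f(m,ms)/\chi_m(m),$$
where $\chi_m$ is the $\chi^2_m$ density and $\chi_m(m)\ge cm^{-1/2}$.

Split the inversion integral at $\|\vartheta\|=1$, and write $\omega=\omega_1+\omega_2$ accordingly. By (11), the outer part satisfies $|\omega_2|\le e^{-cn}$. The inner part $\omega_1$ is entire, with $|\omega_1(s)|\le Cn^4e^{m\|\operatorname{Im}s\|}$.

On the complex polydisc $\max_j|s_j|\le1/4$, the base of the power in $\omega_0$ is within $7/32$ of 1. So $\omega_1/\omega_0$ is holomorphic there and bounded by $e^{Cn}$. By Cauchy's estimates, it has a Taylor polynomial $\Gamma$ of degree $O(n)$ that is within $e^{-n}$ of it on the real cube $\|s\|_\infty\le1/8$. The same estimates give $|\Gamma|\le e^{Cn}$ on $[-1,1]^3$.

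We localize $\Gamma$ with the polynomial
$$\Theta(s)=\prod_{j=1}^3\mathbb P\{\mathrm{Bin}(N,s_j^2)\le N/128\}\in[0,1].$$
Take $N$ to be a large constant multiple of $n$. Hoeffding's inequality then gives $\Theta\ge1-e^{-n}$ if $\|s\|_\infty\le1/16$. It also gives $(1+|\Gamma|)\Theta\le e^{-n}$ if $1/8<\|s\|_\infty\le1$. Integrating over the support of $\omega_0$,
$$\int|\omega-\omega_0\Gamma\Theta|\le\int\omega(1-\Theta)+\int_{\|s\|_\infty\le1/8}|\omega-\omega_0\Gamma|+\int_{\|s\|_\infty>1/8}(\omega+\omega_0|\Gamma|)\Theta .$$

The last two terms are at most $e^{-cn}$. For good pairs, $z\mapsto z'B_jz$ is 2-Lipschitz on $S$, and its mean is at most $1/99$ in absolute value. By concentration of measure on the sphere, the first term is at most $e^{-cn}$ too. The claim follows with $\Phi=\Gamma(s)\Theta(s)$.

*Step 4: splitting the indicator.* Let $\mathcal K$ be the Poisson integral at radius $\varrho=1-1/(C_2n)$. It is an averaging operator, and it multiplies $\mathcal H_k$ by $\varrho^k$. Put
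$$J=\lceil c_1n/4\rceil,\qquad\psi=(I-\mathcal K)^J1_A,\qquad\varphi=1_A-\psi .$$
Choose the absolute constant $C_2$ so large that $(2C_1/C_2)^Je^{C_1n}\le e^{-n}$.

We have $|\psi|\le2^J$ everywhere. On degrees $k\le C_1n$, the operator $(I-\mathcal K)^J$ has norm at most $(C_1/C_2)^J$. By Step 3,
$$\mathbb E\bar\psi^2=\mathbb E\,\psi(v)\psi(\tilde v)\le4^Je^{-c_1n}+2^J(C_1/C_2)^Je^{C_1n}\le e^{-cn}. \tag{12}$$

Next, $\varphi=\sum_kw_ka_k$, with uniform convergence. The weights satisfy $w_0=1$ and
$$0\le w_k=1-(1-\varrho^k)^J\le\min(1,J\varrho^k).$$
By (9),
$$\mathbb E|\bar\varphi-\mu(A)|\le\sum_{k\ge3}w_kN_k\|a_k\|/\sqrt{D_k}.$$
The terms with $k\le n/300$ are bounded by (10). For the others we use $\|a_k\|\le1$ and (7).

- If $n/300<k\le n^{3/2}$, then $D_k\ge2^{n/300}$ and $N_k\le\exp(3n^{3/4})$. These terms sum to at most $e^{-cn}$.
- If $k>n^{3/2}$, then $D_k\ge n^{(n-3)/2}$. Since $3\sqrt k\le k/(2C_2n)+9C_2n/2$, we have $\sum_kJ\varrho^ke^{3\sqrt k}\le e^{Cn}$. These terms sum to at most $e^{-n}$.

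As $p_O=\bar\varphi+\bar\psi$, we conclude that, for an absolute $c_2>0$,
$$\mathbb E|p_O-\mu(A)|\le C\mu(A)(L/n)^{3/2}+e^{-c_2n}.$$
The last term is absorbed in the first when $\mu(A)\ge e^{-c_2n/2}$. ∎

Since $1-w_3\le e^{-n}$, the same proof with $j=4$ in (10) gives
$$\mathbb E|p_O-\mu(A)-\bar a_3|\le C\mu(A)(L/n)^2. \tag{13}$$
We use this to prove the sharpness claimed in Section 2.2. The sets in the next proposition are the tail regions of the Kennedy test, and of the Freedman-Lane test when $q=0$.

**Proposition 2.** *There are absolute constants $c_3,c_4>0$ such that the following holds for all large $n$. Let $a,u\in S$ and $A=\{v\in S:a'v\ge t\}$, where $\sqrt{6/n}\le t\le c_3$. Then*
$$\mathbb P\big(|p_O/\mu(A)-1|\ge c_4(L/n)^{3/2}\big)\ge1/2 .$$

*Proof.* Under $\mu$, the density of $a'v$ is proportional to $(1-s^2)^{(m-3)/2}$. Integrating it over $[t,t+n^{-1/2}]$ gives $L\le Cnt^2$. So (13) applies if $c_3$ is small.

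The symmetric harmonic $h$ of degree 3 is the normalized version of $\sum_iv_i^3$. By (8) and the Funk-Hecke formula,
$$\bar a_3=h(Oa)\,h(Ou)\int_A\frac{(n+1)(a'v)^3-3a'v}{n-2}\,d\mu(v).$$
On $A$ the integrand is at least $t^3/2$.

Each of $h(Oa)$ and $h(Ou)$ is distributed as the standardized sample skewness of a normal sample, which is asymptotically $N(0,1)$. So with probability at least $3/4$, both exceed $0.1$ in absolute value. In that case $|\bar a_3|\ge\mu(A)t^3/200$.

By (13) and Markov's inequality, $|p_O-\mu(A)-\bar a_3|\le C\mu(A)t^4$ with probability at least $3/4$. For small $c_3$, we obtain $|p_O/\mu(A)-1|\ge t^3/400$ with probability at least $1/2$. Finally, $t^2\ge L/(Cn)$. ∎

The next proposition gives (2).

**Proposition 3.** *There is a sequence $\sigma_n\to0$ with the following property. For every $u$, every $A$ and every $\delta\ge3\sigma_n$, with probability at least $1-12\sigma_n^2/\delta^2$,*
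$$\tfrac12\mu(A_{-\delta})\le p_O\le2\mu(A_\delta).$$

*Proof.* Let $z^\uparrow$ be the vector $z$ with its entries sorted. For $z\sim\mu$, put $z_0=\mathbb Ez^\uparrow$ and $\sigma_n^2=\mathbb E\|z^\uparrow-z_0\|^2$.

For independent $z,\tilde z\sim\mu$, the quantity $\|z^\uparrow-\tilde z^\uparrow\|$ is the quadratic Wasserstein distance between the empirical distributions of the entries of $\sqrt n\,z$ and $\sqrt n\,\tilde z$. Both distributions converge weakly to $N(0,1)$ in probability, and both have second moment 1. So this distance, which is at most 2, tends to 0 in probability. Hence $\sigma_n\to0$.

The set $U=\{z\in S:\|z^\uparrow-z_0\|<\delta/2\}$ is permutation invariant. Its complement has measure $\varepsilon\le4\sigma_n^2/\delta^2<1/2$.

Suppose that $Ou\in U$. Then every $z\in U$ is at distance less than $\delta$ from a permutation of $Ou$. Therefore
$$\mathbb P_P(Pz\in OA_{-\delta})\le p_O\le\mathbb P_P(Pz\in OA_\delta).$$
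Integrating over $z\in U$ gives
$$\mu(OA_{-\delta}\cap U)\le p_O\,\mu(U)\le\mu(A_\delta).$$
This yields the upper bound.

For the lower bound, note that $\mathbb E\mu(OA_{-\delta}\setminus U)=\varepsilon\mu(A_{-\delta})$. So $\mu(OA_{-\delta}\cap U)\ge\mu(A_{-\delta})/2$, except with probability at most $2\varepsilon$. Together with the event $Ou\notin U$, the failure probability is at most $3\varepsilon$. ∎

We now derive the slopes of Sections 3 and 4.2. We use that a spherical cap of height $t\in[0,1)$ in $\mathbb R^k$ has measure $\exp\{-kI(t)+o(k)\}$, locally uniformly in $t$.

**Proposition 4.**

*(a) Let the covariance matrix be nonsingular, with partial correlation $\rho\in(0,1)$, and let $q/n\to\xi<1$. Then the Freedman-Lane and Kennedy tests have slopes $(1-\xi)I(\rho)$ and $I(\rho)$.*

*(b) For Double Residualization with invariant penalties, suppose that $(\ell,f_1,f_2,T_1)$ converges in probability to constants, and that the limits of $\ell$, $f_2$ and $T_1$ are positive. Let $G_\infty$ be the limit of $G$, and put*
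$$\rho_*=\min\{\|y\|:\|y\|\le1,\ G_\infty(y)\ge0\}.$$
*If $\rho_*<1$, the slope is $I(\rho_*)$. If $Y=X$ and $\lambda_X=\lambda$, then $\rho_*<1$.*

*(c) Let $q$ and the nonsingular covariance matrix be fixed, with $\rho,\eta\in(0,1)$. If both penalties are invariant and $o_{\mathbb P}(n)$, then Double Residualization has slope (6).*

*Proof.* (a) The sample partial correlation $T_1$ tends to $\rho$ in probability. For the Kennedy test $A$ is a cap of height $T_1$, so the claim follows from Proposition 3.

For the Freedman-Lane test, $R$ is a projection of rank $k=m-q$. Under $\mu$, the statistic $T(v)$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^k$, and it is independent of $\|Rv\|$. The function $v\mapsto\|Rv\|(T(v)-T_1)$ is 2-Lipschitz. Hence
$$A_\delta\subset\{T\ge T_1-2\sqrt\delta\}\cup\{\|Rv\|^2\le\delta\},$$
$$A_{-\delta}\supset\{T\ge T_1+2\sqrt\delta\}\cap\{\|Rv\|^2>\delta\}.$$
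For $\delta<k/m$, we have $\mu(\|Rv\|^2\le\delta)\le(e\delta m/k)^{k/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Apply Proposition 3, let $n\to\infty$, and then let $\delta\downarrow0$.

(b) On the closed disc, $G$ converges uniformly in probability to the continuous function $G_\infty$. So for every $\varepsilon>0$ there is a $\delta>0$ such that, with probability tending to 1,
$$\{G_\infty(y)>\varepsilon\}\subset A_{-\delta}\subset A_\delta\subset\{G_\infty(y)\ge-\varepsilon\}.$$
The density of $y$ is given in Section 4.2. It shows that the measures of the two outer sets have exponents given by $I$ at their distances from the origin.

As $\varepsilon\downarrow0$, the distance of the larger set tends to $\rho_*$, by compactness. So does the distance of the smaller set, since $\rho_*<1$ and $G_\infty$ is strictly decreasing in $y_2$. Proposition 3 now gives the slope.

If $Y=X$ and $\lambda_X=\lambda$, then $u=x$. So $G_\infty(1,0)=0$, and at this point $\partial G_\infty/\partial y_2<0$. For small $t>0$, the point $(1-t^2,-t)$ lies in the open disc and has $G_\infty>0$. Hence $\rho_*<1$.

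(c) The ridge coefficients converge to the population regression coefficients. Therefore
$$(\ell,f_1,f_2,T_1)\to\big(\sqrt{1-\eta},\ 0,\ \sqrt\eta,\ \rho\sqrt{1-\eta}\big).$$
With $\zeta=\sqrt{\eta(1-\eta)}$, the condition $G_\infty\ge0$ reads $y_1\ge\rho\sqrt{1+2\zeta y_2}$. Thus $\rho_*^2$ is the minimum of $\rho^2(1+2\zeta y_2)+y_2^2$. It is attained at $y_2=-\rho^2\zeta$ and equals $\rho^2-\rho^4\zeta^2$. Part (b) completes the proof. ∎

The last proposition supplies the bounds of Section 4.1.

**Proposition 5.** *Consider either version of Freedman-Lane HD, with $\lambda>0$ and $|T_1|<1$. For every dataset, $p$ lies between the two quantities in (3). For normal data and invariant penalties, (4) holds for both one-sided p-values.*

*Proof.* Scale $x$ so that $x=\cos\theta\,u+\sin\theta\,b$. Since $R_\lambda Y=\ell u$, we have
$$R_\lambda(F+\ell v)=\ell w,\qquad w=u+\Delta,\qquad\Delta=R_\lambda(v-u).$$
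The event $T(v)\ge T_1$ is $x'w\ge\cos\theta\,\|w\|$. Equivalently,
$$b'\Delta\ge\cot\theta\,(\|w\|-u'w). \tag{14}$$
From $\|w\|\le(1+\|w\|^2)/2$ and $\|v-u\|^2=2(1-u'v)$, we get
$$0\le\|w\|-u'w\le\|\Delta\|^2/2\le\|R_\lambda\|^2(1-u'v).$$
Insert the two extremes in (14). This gives the caps $\{v:a'v\ge a'u\}$ with
$$a=R_\lambda b\qquad\text{and}\qquad a=R_\lambda b+\|R_\lambda\|^2\cot\theta\,u .$$
One of them contains $A$ and the other is contained in $A$, according to the sign of $\cot\theta$. This proves (3).

Let $a$ define the inner cap, and let $a_\perp$ be the component of $a$ orthogonal to $u$. Since $b\perp u$,
$$\|a_\perp\|\ge b'R_\lambda b\ge\|R_\lambda\|/\kappa .$$
By Kantorovich's inequality, the angle between $b$ and $R_\lambda b$ has cosine at least $2\sqrt\kappa/(\kappa+1)$. Its tangent is therefore at most $(\kappa-1)/(2\sqrt\kappa)$, and this bounds $|u'R_\lambda b|/(b'R_\lambda b)$. It follows that
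$$a'u/\|a_\perp\|\le\tau .$$

So the inner cap has height at most $\tau/\sqrt{1+\tau^2}$. Its measure is thus at least $\mathbb P(t_{n-2}\ge\tau\sqrt{n-2}\,)$. This cap rotates with the data, so Propositions 1 and 3 apply to it. Proposition 3 gives the first line of (4), because $I(\tau/\sqrt{1+\tau^2})=\frac12\log(1+\tau^2)$. Proposition 1 gives the second line, because the measure of the cap is then $e^{-o_{\mathbb P}(n)}$.

Replacing $x$ by $-x$ leaves $\tau$ unchanged, which covers the lower tail. ∎
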